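# Learning Functional Distributions with a Trusted Curator: Label Privacy Costs a Factor $\tilde O(1/\epsilon)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online prediction of the conditional distribution of a private label given a public feature, over $T$ rounds and with $M$ possible labels. When labels pass through randomized response, the cumulative KL-risk can be of order $\sqrt T$ even for two hypotheses. We show that a trusted curator, who sees the labels and keeps everything it publishes $\epsilon$-differentially private with $\epsilon\le1$, avoids this loss for *every* hypothesis class and *every* feature process. Any non-private predictor can be made label-private while its expected KL-risk is multiplied by $O(\epsilon^{-1}\log(MT)\log^2T)$ and increased by $2$. For large $T$, this factor is optimal in the worst case up to $\log^2T$. With one more factor $\log T$, the features may also adapt to what has been published. For finite classes and large $T$, we obtain the worst-case risk $\epsilon^{-1}\log|\mathcal F|\log\min\{M,|\mathcal F|\}$, up to factors polylogarithmic in $T$ alone. The general reduction is explicit but not computationally efficient.

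## 1. Introduction

Suppose that a medical registry publishes, for each arriving patient, a forecast of the probabilities of several outcomes. The patient's features are public. The outcome is reported to the registry later and must remain confidential. The registry wants its forecasts to approach the true map from features to outcome distributions, even when the patient population keeps changing.

Wu, Wang, Grama and Szpankowski (2023) formalized this task as online learning of a *functional distribution* $f:\mathcal X\to\Delta(\mathcal Y)$ from a known class $\mathcal F$. They protected each label by randomized response (Warner, 1965). For finite classes, they showed that the worst-case KL-risk then rises from $\log|\mathcal F|$ to $\tilde\Theta(\sqrt{T\log|\mathcal F|})$. With unbounded label sets, the best non-interactive local mechanism has risk $\tilde\Theta(\sqrt{T|\mathcal F|}/\epsilon)$ (Sima et al., 2024).

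A registry, however, already holds the labels, so it need not perturb them one at a time. We ask how much accuracy is lost to label privacy itself. The difficulty is that Nature decides when the informative features arrive, so the forecast must be revised many times. Revising it from all past labels spends privacy at every revision. With $\log|\mathcal F|$ revisions, this leads to bounds quadratic in $\log|\mathcal F|$, and hence to worse exponents for nonparametric classes.

**Our contributions.** We give a black-box reduction whose cost is *linear* in the non-private risk. Let $r_T$ and $r_T^\epsilon$ be the non-private and label-private minimax KL-risks. For every class $\mathcal F$ with $M$ labels, every set $\mathcal P$ of feature processes and every $\epsilon\le1$, we prove

$$r_T(\mathcal F,\mathcal P)\le r_T^\epsilon(\mathcal F,\mathcal P)\le 2+O\!\left(\frac{\log(MT)\log^2T}{\epsilon}\right)r_T(\mathcal F,\mathcal P).$$

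This needs no covering assumption and no lower bound on the label probabilities. For constant $\epsilon$, it determines the private risk of each class up to logarithmic factors. We also show that:

1. a factor $\log(MT)/\epsilon$ is necessary for some classes when $T$ is large;
2. the reduction extends to features chosen in response to the published transcript, and to other bounded losses;
3. realizable classification with Littlestone dimension $L$ has label-private mistake bound $\tilde\Theta(L/\epsilon)$ when $T\ge L/\epsilon$.

The mechanism publishes estimates for dyadic blocks of rounds. Estimates for long blocks are accurate but arrive late. We use them as public training data to learn the *priors* of exponential mechanisms on blocks of half the length. Each step halves the delay and multiplies the error by only $1+O(1/\log T)$, apart from an additive term proportional to the non-private risk. After $\log_2T$ steps, the estimates have become predictions.

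**Related work.** Label privacy was studied by Chaudhuri and Hsu (2011). Ghazi et al. (2021) use earlier private outputs as priors for randomized response. Zhao et al. (2025) give local and central label-private rates for Hölder classes with i.i.d. batch data.

The closest online results protect whole examples, a stronger requirement than ours. For $N$ experts, one of which has zero loss, and an oblivious adversary, Asi et al. (2023) obtain regret $O((\log^2N+\log N\log T)/\epsilon)$ under pure privacy. Li and Ye (2026) obtain $\tilde O(\sqrt{L^*})$ for constant $\epsilon$, where $L^*$ is the best expert's loss. Asi et al. (2026) obtain $\tilde O(\sqrt T+1/\epsilon)$ for arbitrary oblivious losses, hiding powers of $\log N$. With random labels, $L^*$ is typically linear in $T$, so these bounds remain of order $\sqrt T$.

The closest black-box reduction is due to Kaplan et al. (2023). It turns a mistake bound $L$ into $\tilde O(L^2/\epsilon^2)$ under an approximate, joint form of privacy. Sanyal (2026) removes the dependence on $T$ for oblivious streams, at a doubly exponential cost in $L$. Both results concern deterministic labels.

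We use several known tools: the exponential mechanism (McSherry and Talwar, 2007), dyadic privacy accounting (Dwork et al., 2010), the analysis of Gibbs posteriors (Zhang, 2006), and decoupling through information (Russo and Zou, 2016). Our priors satisfy the optimality condition of log-optimal portfolios, which also appears in rate-distortion theory (Cover and Thomas, 2006, Chapters 10 and 16). Mir (2012) connected rate-distortion theory with the exponential mechanism. The new ingredient is the training of each level's priors on the releases of the level above.

## 2. Problem Formulation

Let $\mathcal X$ be a feature space and $\mathcal Y=[M]$ with $M\ge2$. The horizon $T\ge3$ is known, and $0<\epsilon\le1$. Logarithms are natural and all maps are assumed measurable. We write $J=\lceil\log_2T\rceil\ge2$.

**Online learning with a curator.** In round $t$, Nature chooses $\mathbf x_t\in\mathcal X$ and $p_t\in\Delta(\mathcal Y)$, and reveals $\mathbf x_t$. The curator publishes a prediction $\hat p_t$. A label $y_t\sim p_t$ is then drawn with fresh randomness and shown only to the curator, who may publish further messages. The *transcript* is everything the curator publishes.

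Nature is *oblivious* if $(\mathbf x^T,p^T)$ is drawn from an arbitrary joint law before the game. Nature is *adaptive* if $(\mathbf x_t,p_t)$ is a function of the transcript so far and of its own independent randomness. In neither case does Nature observe the sampled labels.

**Privacy of the labels.** A curator is *$\epsilon$-label-private* if, for all $\mathbf x^T$, all label sequences $y,y'$ that differ in one position, and all events $E$,

$$\Pr[\text{transcript}\in E\mid\mathbf x^T,y]\le e^\epsilon\Pr[\text{transcript}\in E\mid\mathbf x^T,y'].$$

This must hold for all label sequences, whether or not they fit a model.

**Minimax risk.** For $\mathcal F\subset\Delta(\mathcal Y)^{\mathcal X}$ and a set $\mathcal P$ of distributions on $\mathcal X^T$, define

$$r_T^\epsilon(\mathcal F,\mathcal P)=\inf\ \sup_{f\in\mathcal F,\ \nu\in\mathcal P}\mathbb E\sum_{t=1}^T\mathsf{KL}(f(\mathbf x_t),\hat p_t).$$

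Here $\mathbf x^T\sim\nu$, $p_t=f(\mathbf x_t)$, and the infimum is over $\epsilon$-label-private curators. Dropping the privacy constraint defines $r_T(\mathcal F,\mathcal P)$. The set $\mathcal S$ of all point masses on $\mathcal X^T$ describes adversarial features.

**Reference predictors.** A non-private predictor $\Phi$ maps $(\mathbf x^t,y^{t-1})$ to $\Delta(\mathcal Y)$. By convexity of KL-divergence, deterministic predictors suffice for $r_T$. Given $(\mathbf x^T,p^T)$, define two distributions on $u\in\mathcal Y^T$:

$$P(u)=\prod_{t=1}^Tp_t[u_t],\qquad Q(u)=\prod_{t=1}^T\Phi(\mathbf x^t,u^{t-1})[u_t].$$

By the chain rule, the risk of $\Phi$ on this sequence is

$$R_\Phi:=\mathbb E_{u\sim P}\sum_{t=1}^T\mathsf{KL}\big(p_t,\Phi(\mathbf x^t,u^{t-1})\big)=\mathsf{KL}(P,Q).$$

The law of $u^t$ under $Q$ is public as soon as $\mathbf x_t$ is revealed. Throughout, $y$ denotes the real labels and $u$ denotes a hypothetical label sequence.

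We repeatedly use the Donsker–Varadhan inequality: for distributions $\mu,\nu$ on a finite set and any real function $F$,

$$\mathbb E_\mu F\le\mathsf{KL}(\mu,\nu)+\log\mathbb E_\nu e^F.\tag{1}$$

## 3. Main Results

### 3.1. Arbitrary class $\mathcal F$ via reduction

**Theorem 3.1.** *Let $B=\log(M(T+1))$. For every predictor $\Phi$, there is an $\epsilon$-label-private curator such that, against every oblivious Nature,*

$$\mathbb E\sum_{t=1}^T\mathsf{KL}(p_t,\hat p_t)\le2+\frac{24}{\epsilon}J^2B\,\mathbb ER_\Phi.\tag{2}$$

*There is also such a curator for adaptive Nature, with $24/\epsilon$ replaced by $8/\epsilon+200J$. In particular, for all $\mathcal F$ and $\mathcal P$,*

$$r_T(\mathcal F,\mathcal P)\le r_T^\epsilon(\mathcal F,\mathcal P)\le2+\frac{24}{\epsilon}J^2B\,r_T(\mathcal F,\mathcal P).\tag{3}$$

*Conversely, if $T\ge\max\{64,(B/\epsilon)^2\}$, there is a finite class with $|\mathcal F|\ge8$ such that*

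$$r_T(\mathcal F,\mathcal S)\le\log|\mathcal F|\qquad\text{and}\qquad r_T^\epsilon(\mathcal F,\mathcal S)\ge\frac{B}{24\epsilon}\log|\mathcal F|.\tag{4}$$

We derive the upper bounds from a statement about general losses. Let $\mathcal A$ be a finite action set, and let $\ell_t(a,y)\in[0,1]$ be a known function of $(\mathbf x_t,a,y)$. The curator now predicts an action $\hat a_t$.

For the analysis, let $h_t:\mathcal Y\to\mathbb R$ be a benchmark determined by $(\mathbf x_t,p_t)$. The curator need not know it. Put

$$e_t(a,y)=\ell_t(a,y)-h_t(y),\qquad d_t(a)=\mathbb E_{y\sim p_t}e_t(a,y).$$

We assume the following Bernstein condition for some $V\ge1$:

$$|e_t(a,y)|\le1\quad\text{and}\quad\mathbb E_{y\sim p_t}e_t(a,y)^2\le Vd_t(a)\qquad\text{for all }t,a,y.\tag{5}$$

In particular, $0\le d_t\le1$.

**Theorem 3.2.** *Algorithm 1 below is $\epsilon$-label-private if $0<\beta\le\epsilon/(2J)$. Suppose that (5) holds, and that either Nature is oblivious and $\beta\le1/(3VJ)$, or Nature is adaptive and $\beta\le1/(25VJ^2)$. Then*

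$$\mathbb E\sum_{t=1}^Td_t(\hat a_t)\le2\,\mathbb E\sum_{t=1}^T\min_{a\in\mathcal A}d_t(a)+\frac{4J}{\beta}\,\mathbb ER_\Phi.$$

We now describe the algorithm. For $0\le j\le J$, the *blocks of level $j$* are the nonempty sets $\{(i-1)2^j+1,\dots,i2^j\}\cap[T]$. Blocks at different levels are regarded as distinct. Each block below level $J$ has a *parent* one level up, and each parent has one or two children.

For each block $I$ of level $j<J$, the algorithm publishes a string $Z^j_I\in\mathcal A^I$. The strings of level $j$ concatenate to $Z^j\in\mathcal A^T$. For $z\in\mathcal A^I$ and $\pi\in\Delta(\mathcal A^I)$, let

$$L_I(z,u)=\sum_{t\in I}\ell_t(z_t,u_t),\qquad S_I(\pi,u)=\mathbb E_{z\sim\pi}e^{-\beta L_I(z,u)}.$$

For a block $I$ of level $j<J$, define recursively a weight, a prior and a ratio:

$$W_I(u)=\prod_{I'}\sqrt{X_{I'}(u)},\qquad \pi_I\in\arg\max_{\pi\in\Delta(\mathcal A^I)}\mathbb E_{u\sim Q}\big[W_I(u)\log S_I(\pi,u)\big],\qquad X_I(u)=\frac{e^{-\beta L_I(Z^{j+1},u)}}{S_I(\pi_I,u)}.\tag{6}$$

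The product runs over the level-$j$ blocks $I'$ that end before the parent of $I$ begins. In $X_I$, the string $Z^{j+1}$ is restricted to $I$. We choose the maximizer of least Euclidean norm.

Thus $W_I$ uses only releases made before the parent of $I$ begins, and $\pi_I$ is publicly computable once the last feature of $I$ is revealed. At level $J-1$ the product is empty, so the algorithm never needs $Z^J$.

---

**Algorithm 1** Delay-Halving Predictor

**Input:** predictor $\Phi$, loss $\ell$, parameter $\beta$.

For $t=1,\dots,T$:

1. Receive $\mathbf x_t$. Compute $\pi_I$ by (6) for every block $I$ of level below $J$ that ends at $t$.
2. Publish the prediction $\hat a_t=Z^0_t\sim\pi_{\{t\}}$, where $\{t\}$ is the level-$0$ block.
3. Receive $y_t$.
4. For every block $I$ of level $1\le j<J$ that ends at $t$, publish
$$Z^j_I\sim\rho_I,\qquad\rho_I(z)=\frac{\pi_I(z)\,e^{-\beta L_I(z,y)}}{S_I(\pi_I,y)}.$$

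---

For the analysis only, let $Z^J_t$ minimize $d_t$. Define

$$\bar L_I(z,u)=\sum_{t\in I}e_t(z_t,u_t),\qquad D_I(z)=\sum_{t\in I}d_t(z_t),\qquad G_I(u)=-\frac1\beta\log\mathbb E_{z\sim\pi_I}e^{-\beta\bar L_I(z,u)}.$$

We write $\bar L$ and $D$ when $I=[T]$. Let $D_j=D(Z^j)$, and let $G_j$ be the sum of $G_I$ over the blocks of level $j$. The benchmarks cancel in ratios, so

$$\frac{e^{-\beta L_I(z,u)}}{S_I(\pi_I,u)}=e^{\beta(G_I(u)-\bar L_I(z,u))}.\tag{7}$$

The next lemma is the main step. It says that the priors of one level compete with the releases of the level above, with leading constant exactly one.

**Lemma 3.3.** *For every run of Algorithm 1 and every $0\le j<J$,*

$$\mathbb E_{u\sim P}G_j(u)\le D_{j+1}+\frac{2R_\Phi}{\beta}.$$

*Proof.* Fix the run, so that only $u$ is random. The derivative of the objective in (6) at $\pi_I$, in the direction of any point mass, is nonpositive. This gives

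$$\mathbb E_Q\left[W_I(u)\frac{e^{-\beta L_I(z,u)}}{S_I(\pi_I,u)}\right]\le\mathbb E_QW_I\qquad\text{for all }z\in\mathcal A^I.\tag{8}$$

Since (8) holds for every $z$, it holds for the restriction of $Z^{j+1}$, although that string is chosen later. Hence $\mathbb E_Q[W_IX_I]\le\mathbb E_QW_I$.

Two siblings $I,I'$ have the same weight $W$, so

$$\mathbb E_Q\big[W\sqrt{X_IX_{I'}}\big]\le\tfrac12\mathbb E_Q\big[W(X_I+X_{I'})\big]\le\mathbb E_QW.$$

For an only child, take $X_{I'}=1$. Induction over the parents from left to right gives $\mathbb E_Q\prod_I\sqrt{X_I}\le1$, where the product is over level $j$. By (7), this reads

$$\mathbb E_{u\sim Q}\exp\Big(\tfrac\beta2\big(G_j(u)-\bar L(Z^{j+1},u)\big)\Big)\le1.$$

Apply (1) to $P$ and $Q$, and use $\mathbb E_{u\sim P}\bar L(Z^{j+1},u)=D_{j+1}$. ∎

We need two standard estimates, proved in Appendix A.

**Lemma 3.4.** *Under (5), for every fixed $z$ and $|\lambda|\le1$,*

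$$\mathbb E_{u\sim P}\,e^{\lambda\bar L_I(z,u)}\le e^{(\lambda+\lambda^2V)D_I(z)}.$$

**Lemma 3.5.** *Let $B\ge2$ and $b:\mathcal Y\to[0,\infty)$. Let $p,a\in\Delta(\mathcal Y)$ satisfy $p\le e^Bb$ and $b\le a\le e^Bb$ coordinatewise. Define*

$$\ell(a,y)=1-\frac1B\log\frac{a[y]}{b[y]},\qquad h(y)=1-\frac1B\log\frac{\max\{p[y],b[y]\}}{b[y]},$$

*with both equal to $0$ where $b[y]=0$. Then $\ell,h\in[0,1]$, condition (5) holds with $V=2$, and $\mathsf{KL}(p,a)\le Bd(a)$. If also $a\ge\frac T{T+1}p$, then $Bd(a)\le1/T$.*

*Proof of Theorem 3.2 (Privacy).* Fix the features and a transcript. This fixes every prior. The probability of the transcript is a product of factors $\pi_{\{t\}}(Z_t^0)$ and $\rho_I(Z_I^j)$. Changing one label affects one factor at each level $1,\dots,J-1$. In each such factor, the numerator and the denominator change by a factor of at most $e^\beta$. The product therefore changes by at most $e^{2\beta J}\le e^\epsilon$. This bound holds transcript by transcript, so it also covers features chosen as functions of the transcript. ∎

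*Proof of Theorem 3.2 (Risk).* We treat oblivious Nature here and adaptive Nature in Appendix B. Condition on $(\mathbf x^T,p^T)$. The prior $\pi_I$ then depends only on releases made before $I$ begins, so it is independent of the labels in $I$. Hence

$$\mathbb E\,G_I(y)=\mathbb E\,\mathbb E_{u\sim P}G_I(u).\tag{9}$$

Let $F(z)=\beta\big((1-\beta V)D_I(z)-\bar L_I(z,y)\big)$. The same independence, Jensen's inequality and Lemma 3.4 give $\mathbb E\log\mathbb E_{\pi_I}e^F\le0$. By (7),

$$\mathsf{KL}(\rho_I,\pi_I)=\beta\big(G_I(y)-\mathbb E_{z\sim\rho_I}\bar L_I(z,y)\big).$$

Apply (1) to $\rho_I$, $\pi_I$ and $F$. The terms in $\bar L_I$ cancel, leaving

$$(1-\beta V)\,\mathbb E\,\mathbb E_{z\sim\rho_I}D_I(z)\le\mathbb E\,G_I(y).\tag{10}$$

Summing over a level and using (9) and Lemma 3.3, we obtain

$$(1-\beta V)\,\mathbb ED_j\le\mathbb ED_{j+1}+2R_\Phi/\beta\qquad(1\le j<J).$$

At level $0$, define $\rho_{\{t\}}$ by the same formula, although it is not sampled. Then (10) still holds, and $\rho_{\{t\}}\ge e^{-\beta}\pi_{\{t\}}\ge(1-\beta V)\pi_{\{t\}}$. Since $d_t\ge0$,

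$$(1-\beta V)^2\,\mathbb ED_0\le\mathbb ED_1+2R_\Phi/\beta.$$

Combining the levels gives

$$\mathbb ED_0\le(1-\beta V)^{-(J+1)}\big(D_J+2JR_\Phi/\beta\big).$$

Finally, $(1-\beta V)^{J+1}\ge1-\frac{J+1}{3J}\ge\frac12$. ∎

*Proof of Theorem 3.1 (Upper Bound).* Take the constant function $b=1/(M(T+1))=e^{-B}$, and note that $B\ge\log8>2$. Let $\mathcal A$ consist of the distributions whose entries are positive integer multiples of $b$.

For any $p\in\Delta(\mathcal Y)$, the integers $\lfloor MTp[y]\rfloor+1$ sum to at most $1/b$. Adding the remainder to one coordinate and multiplying by $b$ gives an action $a\ge\frac T{T+1}p$.

Use the loss of Lemma 3.5 and predict $\hat p_t=\hat a_t$. The KL-risk is at most $BD_0$, and $BD_J\le1$. Theorem 3.2 with $V=2$ and $\beta=\epsilon/(6J)$ gives (2). For adaptive Nature, take $\beta=\min\{\epsilon/(2J),1/(50J^2)\}$. Taking $\Phi$ arbitrarily close to minimax in (2) gives (3). ∎

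The lower bound uses the fact that one label can carry $\log K$ nats of information, while a private curator can respond to it only by a factor $e^\epsilon$.

**Lemma 3.6.** *Let $k,n,K$ be positive integers with $8\le K\le(M-1)n$ and $T\ge kn\log K/(2\epsilon)$. There is a class of size $K^k$ with*

$$r_T^\epsilon(\mathcal F,\mathcal S)\ge\frac{k\log^2K}{8\epsilon}.$$

*Proof.* Fix $\mathcal K\subset[n]\times[M-1]$ of size $K$, and let $\mathcal X=([k]\times[n])\cup\{\star\}$. For $s\in\mathcal K^k$, let $f_s(c,i)$ be the point mass on $y$ if $s_c=(i,y)$. At all other features, let $f_s$ be the point mass on $M$.

Put $m=\lfloor\log K/(2\epsilon)\rfloor$. Since $\log K>2$, we have $m\ge\log K/(4\epsilon)$. Nature plays $k$ phases, followed by copies of $\star$. Phase $c$ consists of $m$ sweeps through $(c,1),\dots,(c,n)$. Draw $s$ uniformly.

Fix a sweep of phase $c$, and fix the coordinates of $s$ other than $s_c$. For $(i,y)\in\mathcal K$, let $v(i,y)$ be the probability predicted for $y$ at feature $(c,i)$ in this sweep. Put $U=\sum_{\mathcal K}v$ and $q=v/U$. If $U=0$, the risk is infinite and we let $q$ be uniform.

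Suppose $s_c=(i,y)$. The round with feature $(c,i)$ costs $-\log v(s_c)$. Every other round of the sweep costs $-\log\hat p_t[M]\ge1-\hat p_t[M]$. The entries of $v$ with first coordinate $i$ sum to at most one, so the other rounds together cost at least $U-1\ge\log U$. The sweep therefore costs at least $-\log q(s_c)$.

Let $\mathbb E_0$ refer to the input in which all labels of phase $c$ are replaced by $M$. This input does not depend on $s_c$, and it differs from the real one in $m$ labels. Applying privacy $m$ times gives

$$\frac1K\sum_{s_c\in\mathcal K}\mathbb E_s\,q(s_c)\le\frac{e^{\epsilon m}}K\sum_{s_c\in\mathcal K}\mathbb E_0\,q(s_c)\le K^{-1/2}.$$

By Jensen's inequality, each of the $km$ sweeps has expected cost at least $\frac12\log K$. ∎

*Proof of Theorem 3.1 (Lower Bound).* For any finite class, the Bayesian predictor with uniform prior has $Q\ge P/|\mathcal F|$. Hence $r_T(\mathcal F,\mathcal S)\le\log|\mathcal F|$.

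Take $k=1$, $n=\lfloor\sqrt T\rfloor\ge8$ and $K=(M-1)n$. Then $K^3\ge4Mn^2\ge M(T+1)\ge K$, so $B/3\le\log K\le B$. Also $n\log K/(2\epsilon)\le\sqrt T B/\epsilon\le T$. Lemma 3.6 now gives (4). ∎

### 3.2. Finite class $\mathcal F$ with many labels

For finite classes, the dependence on $M$ saturates. The next theorem should be compared with the local rate $\tilde\Theta(\sqrt{NT}/\epsilon)$ of Sima et al. (2024).

**Theorem 3.7.** *Every class of size $N\ge2$ satisfies*

$$r_T^\epsilon(\mathcal F,\mathcal S)\le2+\frac{24J^2}{\epsilon}\,\log N\cdot\log\big((T+1)\min\{M,N\}\big).$$

*Moreover, for all $M\ge2$, $N\ge8$ and $T\ge4\log N/\epsilon$, some class of size at most $N$ satisfies*

$$r_T^\epsilon(\mathcal F,\mathcal S)\ge\frac{\log N\cdot\log\min\{M,N\}}{16\epsilon}.$$

*Proof.* Let $\omega_t$ be uniform on $\mathcal Y$ if $M\le N$, and let $\omega_t=\frac1N\sum_{g\in\mathcal F}g(\mathbf x_t)$ otherwise. In both cases, $g(\mathbf x_t)\le\min\{M,N\}\,\omega_t$ for all $g\in\mathcal F$.

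Take $\mathcal A=\mathcal F$, where action $g$ predicts $(Tg(\mathbf x_t)+\omega_t)/(T+1)$. Lemma 3.5 applies with $b=\omega_t/(T+1)$ and $e^B=(T+1)\min\{M,N\}$. The true hypothesis $f$ has $Bd_t(f)\le1/T$. Theorem 3.2, with the Bayesian predictor and $\beta=\epsilon/(6J)$, gives the upper bound.

For the lower bound, use Lemma 3.6 with $n=8$, $K=\min\{8(M-1),N\}$ and $k=\lfloor\log N/\log K\rfloor$. Then $K\ge\min\{M,N\}$ and $\frac12\log N\le k\log K\le\log N$. ∎

Appendix C attains the same upper bound, up to a constant factor, with $\mathrm{poly}(N,M,T)$ real-number operations.

### 3.3. Infinite classes and other losses

By (3), every non-private risk bound yields a private one. To compare with Wu et al. (2023), we use their *stochastic sequential covers*. A finite set $\mathcal G$ of maps from feature histories to $\Delta(\mathcal Y)$ is an $\alpha$-cover at confidence $1/T$ if the following holds for each $\nu\in\mathcal P$. With probability at least $1-1/T$, every $f\in\mathcal F$ has some $g\in\mathcal G$ with $\mathsf{TV}(f(\mathbf x_t),g(\mathbf x^t))\le\alpha$ for all $t$. Below, $B=\log(M(T+1))$ and $\tilde O$ hides powers of $B$.

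**Corollary 3.8.** *If $\mathcal G$ is such a cover, then*

$$r_T^\epsilon(\mathcal F,\mathcal P)\le\tilde O\left(\frac{1+\alpha T+\log|\mathcal G|}{\epsilon}\right).$$

*Proof.* Replace each $g$ by $g'=(Tg+1/M)/(T+1)\ge e^{-B}$, and let $\Phi$ be the uniform Bayesian mixture of these maps. For any distributions $p$ and $a\ge e^{-B}$,

$$\mathsf{KL}(p,a)\le\sum_{y:\,p[y]>a[y]}\big((p[y]-a[y])+a[y]\big)\log\frac{p[y]}{a[y]}\le(B+1)\mathsf{TV}(p,a).$$

On the covering event, it follows that $R_\Phi\le\log|\mathcal G|+(B+1)(\alpha T+1)$. Off that event, $R_\Phi\le BT$. Now apply (2). ∎

**Example 3.9.** The covers constructed by Wu et al. (2023, Section 3.2) give the following upper bounds. We omit logarithmic factors, and in the middle column we also omit the dependence on the noise level.

| Class | Randomized response | Corollary 3.8 |
|---|---|---|
| Constant functions | $\sqrt{TM}$ | $M/\epsilon$ |
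| Logistic model in dimension $d$, bounded weights and features | $\sqrt{TdM}$ | $dM/\epsilon$ |
| Hidden classification with $n$ classes, pseudo-dimension $d$, i.i.d. features | $\sqrt{T(d+nM)}$ | $(d+nM)/\epsilon$ |
| $M=2$, with $\alpha$-covers of log-size $\tilde O(\alpha^{-s})$ | $T^{(s+1)/(s+2)}$ | $T^{s/(s+1)}/\epsilon$ |

The last row shows why linearity matters. A bound quadratic in $\log|\mathcal G|$ would give $T^{2s/(2s+1)}$, which is worse than randomized response for $s>1$.

We turn to classification. The *Littlestone dimension* $L$ of $\mathcal H\subset\mathcal Y^{\mathcal X}$ is the largest depth of a complete binary tree with a feature at each internal node and distinct labels on its two outgoing edges, such that every root-to-leaf path agrees with some member of $\mathcal H$. Some deterministic learner makes at most $L$ mistakes on every realizable sequence (Littlestone, 1988; Daniely et al., 2015).

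**Corollary 3.10.** *Let $1\le L<\infty$. There is an $\epsilon$-label-private learner with $\tilde O(L/\epsilon)$ expected mistakes on realizable sequences, even against adaptive Nature. If $T\ge L/\epsilon$, every $\epsilon$-label-private learner makes $\Omega(L/\epsilon)$ expected mistakes on some fixed realizable sequence.*

*Proof.* Let $\Phi$ put weight $T/(T+1)$ on the deterministic learner's prediction and spread the rest uniformly. On unrealizable histories, define $\Phi$ arbitrarily. Each $p_t$ is a point mass, so $R_\Phi\le LB+1$. Apply Theorem 3.2 with $\mathcal A=\mathcal Y$, the zero-one loss, $h_t=0$ and $V=1$.

For the lower bound, follow a uniformly random path in a tree of depth $L$, repeating each example $\lfloor1/\epsilon\rfloor$ times. Fill any remaining rounds with the last example. Condition on the path up to a node and fix a round at that node. The two possible histories differ in at most $1/\epsilon$ labels, so their error probabilities $q,q'$ satisfy $q'\ge(1-q)/e$. Their average is at least $1/(2e)$. ∎

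**Remark 3.11.** Theorem 3.2 also covers an arbitrary loss in $[0,1]$ on a finite action set. Let $a_t^*$ be a Bayes action for $p_t$. Use the loss $\ell_t/2$ and the benchmark $h_t=\ell_t(a_t^*,\cdot)/2-\xi$, where $0<\xi\le1/2$. Then $d_t\ge\xi$, so (5) holds with $V=1/\xi$. Suppose that Nature is oblivious and $\mathbb ER_\Phi\le R$ for a known $R>0$. Taking $\xi=\min\{1/2,J\sqrt{R/T}\}$ bounds the expected excess loss over the Bayes actions by $O(J\sqrt{TR}+J^2R/\epsilon)$. Here $\epsilon$ appears only in an additive term.

## 4. Discussion and Extension

For finite label sets and constant $\epsilon$, a trusted curator attains the non-private KL-risk of every class up to logarithmic factors. The $\sqrt T$ risk of finite classes under randomized response is therefore not a consequence of label privacy alone.

Three questions remain. First, our upper and lower bounds on the worst-case factor differ by $\log^2T$. Second, the general reduction optimizes over exponentially many strings, and we do not know whether polynomially many calls to $\Phi$ suffice. Third, Theorem 3.1 tolerates misspecification, since the Bayesian predictor has

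$$R_\Phi\le\log|\mathcal F|+\min_{f\in\mathcal F}\sum_{t=1}^T\mathsf{KL}(p_t,f(\mathbf x_t)).$$

However, it multiplies the approximation error by the privacy factor. It does not give a log-loss regret bound with leading constant one.

## A. Proofs of Lemmas 3.4 and 3.5

*Proof of Lemma 3.4.* For $|s|\le1$ we have $e^s\le1+s+s^2$. By (5),

$$\mathbb E_{u_t\sim p_t}e^{\lambda e_t(z_t,u_t)}\le1+(\lambda+\lambda^2V)d_t(z_t)\le e^{(\lambda+\lambda^2V)d_t(z_t)}.$$

Multiply over $t\in I$, using that $P$ is a product distribution. ∎

*Proof of Lemma 3.5.* The assumed inequalities give $\ell,h\in[0,1]$, and hence $|e(a,y)|\le1$. On the support of $p$, put $v=\log(p[y]/a[y])\le B$. We have

$$Be(a,y)=\log\frac{\max\{p[y],b[y]\}}{a[y]}\ge v,$$

so $Bd(a)\ge\mathsf{KL}(p,a)$. If $p[y]\ge b[y]$, then $Be(a,y)=v$. Otherwise $v\le Be(a,y)\le0$. In both cases, $|Be(a,y)|\le|v|$.

For $v\le0$ we have $e^{-v}-1+v\ge v^2/2$. For $v\ge0$, the inequality $e^{-v}\ge(2-v)/(2+v)$ gives $e^{-v}-1+v\ge v^2/(2+v)$. Since $\mathbb E_pe^{-v}\le1$,

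$$B^2\,\mathbb E_pe(a,y)^2\le(B+2)\,\mathbb E_p[e^{-v}-1+v]\le(B+2)\mathsf{KL}(p,a)\le2B^2d(a).$$

Finally, if $a\ge\frac T{T+1}p$, then $Be(a,y)\le\log(1+1/T)\le1/T$. ∎

## B. Proof of Theorem 3.2 (Adaptive Nature)

The features inside a block may now depend on earlier labels of that block, through lower-level releases. Thus (9) can fail. We bound this dependence by the information spent in all releases, and then show that this information cancels in the recursion.

Condition on Nature's own randomness. A transcript $z$ then determines the features, the product distribution $P=P_z$ and all priors. Put

$$\gamma=\frac1{5J},\qquad\lambda=\frac\beta\gamma,\qquad\kappa=\frac{1+\gamma}{(1-\gamma)^2}.$$

Since $\beta V\le\gamma^2$, we have $\lambda\le\lambda V\le\gamma$. By Lemma 3.4, for every fixed transcript, block $I$ and string $w$,

$$\mathbb E_{u\sim P}\,e^{\lambda((1-\gamma)D_I(w)-\bar L_I(w,u))}\le1,\qquad\mathbb E_{u\sim P}\,e^{\lambda(\bar L_I(w,u)-(1+\gamma)D_I(w))}\le1.\tag{11}$$

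**Step 1: a bound for each run.** Define

$$\Gamma_I=-\frac1\beta\log\mathbb E_{w\sim\pi_I}e^{-\beta D_I(w)},$$

and let $\Gamma_j$ be its sum over level $j$. We can write

$$-\beta\bar L_I=(1-\gamma)(-\beta D_I)+\gamma\lambda\big((1-\gamma)D_I-\bar L_I\big).$$

Hölder's inequality therefore gives

$$-\beta G_I(u)\le-(1-\gamma)\beta\Gamma_I+\gamma\log\mathbb E_{w\sim\pi_I}e^{\lambda((1-\gamma)D_I(w)-\bar L_I(w,u))}.$$

By Jensen's inequality and (11), the last term has nonpositive mean under $u\sim P$. Summing over the level and using Lemma 3.3, we obtain

$$(1-\gamma)\Gamma_j\le D_{j+1}+2R_\Phi/\beta\qquad(0\le j<J).\tag{12}$$

**Step 2: decoupling.** Let $\Pi(z)=\prod_I\pi_I(z_I)$, where the product is over all blocks below level $J$. Each prior depends only on earlier entries of the transcript, so $\Pi$ is a probability distribution. By (7), the joint law of the transcript and the real labels is

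$$\Pr(z,y)=\Pi(z)P_z(y)\exp\Big(\beta\sum_{j=1}^{J-1}\big(G_j(y)-\bar L(z^j,y)\big)\Big).$$

Its KL-divergence from the distribution $\Pi(z)P_z(y)$ is the finite number $\mathcal I=\sum_{j=1}^{J-1}\mathcal I_j$, where

$$\mathcal I_j=\beta\,\mathbb E\big[G_j(y)-\bar L(Z^j,y)\big]=\mathbb E\sum_{I\text{ of level }j}\mathsf{KL}(\rho_I,\pi_I)\ge0.\tag{13}$$

By (1), any function $F$ with $\mathbb E_{u\sim P_z}e^{F(z,u)}\le1$ for all $z$ satisfies $\mathbb EF(Z,y)\le\mathcal I$. We apply this twice for each $1\le j<J$. First, the left inequality of (11) gives

$$\mathbb E\bar L(Z^j,y)\ge(1-\gamma)\mathbb ED_j-\mathcal I/\lambda.\tag{14}$$

Second, let $\sigma_I(w)\propto\pi_I(w)e^{-\beta D_I(w)}$, which is determined by the transcript. Then

$$\Gamma_I=\mathbb E_{\sigma_I}D_I+\frac{\mathsf{KL}(\sigma_I,\pi_I)}\beta,\qquad G_I(y)\le\mathbb E_{w\sim\sigma_I}\bar L_I(w,y)+\frac{\mathsf{KL}(\sigma_I,\pi_I)}\beta,$$

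where the inequality follows from (1). Let $\sigma$ be the product of the $\sigma_I$ over level $j$, and take

$$F=\lambda\,\mathbb E_{w\sim\sigma}\big[\bar L(w,y)-(1+\gamma)D(w)\big].$$

By Jensen's inequality and the right inequality of (11), this $F$ meets the required condition. Hence

$$\mathbb EG_j(y)\le(1+\gamma)\mathbb E\Gamma_j+\mathcal I/\lambda.\tag{15}$$

**Step 3: the recursion.** Combining (12)–(15) gives

$$(1-\gamma)\mathbb ED_j+\frac{\mathcal I_j}\beta\le\frac{1+\gamma}{1-\gamma}\Big(\mathbb ED_{j+1}+\frac{2\mathbb ER_\Phi}\beta\Big)+\frac{2\gamma\mathcal I}\beta.$$

Dividing by $1-\gamma$ and using $\mathcal I_j\ge0$, we obtain

$$\mathbb ED_j+\frac{\mathcal I_j}\beta\le\kappa\Big(\mathbb ED_{j+1}+\frac{2\mathbb ER_\Phi+2\gamma\mathcal I}\beta\Big).\tag{16}$$

This also holds for $j=0$, with $\mathcal I_0=0$. Indeed, $-\log s\ge1-s$ and $0\le d_t\le1$ give

$$\Gamma_{\{t\}}\ge\frac1\beta\,\mathbb E_{\pi_{\{t\}}}\big[1-e^{-\beta d_t}\big]\ge(1-\beta/2)\,\mathbb E_{\pi_{\{t\}}}d_t.$$

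Nature fixes $p_t$ before $Z_t^0$ is drawn, so $\mathbb E\Gamma_0\ge(1-\gamma)\mathbb ED_0$. Now (12) implies (16) for $j=0$.

Since $\gamma\le1/10$, we have $J\log\kappa\le J\gamma\big(1+\frac2{1-\gamma}\big)\le\frac{29}{45}<\log2$. Multiply (16) by $\kappa^j$ and sum over $0\le j<J$. This yields

$$\mathbb ED_0+\frac{\mathcal I}\beta\le2\,\mathbb ED_J+\frac{4J}\beta\,\mathbb ER_\Phi+\frac45\cdot\frac{\mathcal I}\beta.$$

The information term on the left absorbs the one on the right. Averaging over Nature's randomness completes the proof. ∎

## C. A Polynomial-Time Version for Finite Classes

We count real-number operations, including exponentials, logarithms and sampling. Use the actions and loss from the proof of Theorem 3.7. Restrict each prior to the $N$ constant strings $(g,\dots,g)$, and in the analysis let $Z^J$ be the constant string of the true hypothesis $f^*$. We still have $BD_J\le1$.

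In (6), replace $u\sim Q$ by a uniform $f\in\mathcal F$, and replace $L_I(g,u)$ by

$$L_I(g,f)=\sum_{t\in I}\mathbb E_{y\sim f(\mathbf x_t)}\ell_t(g,y).$$

Step 4 of Algorithm 1 still uses the real labels. The priors remain public, so the privacy proof is unchanged.

Divide the objective in (6) by $\mathbb E_fW_I$, and optimize only over priors of the form $(1-1/T)\pi'+\mathrm{Unif}(\mathcal F)/T$. On this set, $e^{-\beta L_I(g,f)}/S_I(\pi,f)\le NT$. The second derivative of the objective along any segment is therefore at most $(NT)^2$ in absolute value.

With such a curvature bound $C$, the Frank–Wolfe method finds a point of duality gap $O(C/k)$ within $k$ iterations (Jaggi, 2013, Theorem 2). Thus $O(N^2T^3)$ iterations give gap at most $1/T$. Testing this gap at $\pi'=\delta_g$ shows that (8) holds for every $g$, with an extra factor $(T+1)/(T-1)$.

A level has at most $T$ parents, and $((T+1)/(T-1))^T\le8$. The induction in Lemma 3.3 therefore gives $\prod_I\sqrt{X_I(f^*)}\le8N$. With $\Gamma_j$ as in Appendix B, this says

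$$\Gamma_j\le D_{j+1}+\frac{2\log(8N)}\beta.$$

Finally, $\mathbb E_{u\sim P}G_j(u)\le\Gamma_j$ by convexity of the log-sum-exp function. Hence Lemma 3.3 holds with $R_\Phi$ replaced by $\log(8N)$, and the rest of the proof applies unchanged. ∎
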